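\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}
\usepackage[authoryear,round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pto}{\stackrel{P}{\to}}
\newcommand{\dto}{\stackrel{d}{\to}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\argmin}{arg\,min}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{A short proof of joint normality for regression discontinuity diagnostics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The unified diagnostic test of Fusejima, Ishihara, and Sawada rests on the joint asymptotic normality of the estimated jumps in covariate means and in the density of the running variable. We give a short, self-contained proof of their theorem. We let the intercept of the density regression absorb the sampling error of the empirical distribution function at the cutoff. The only nonlinear term that remains is the integral of a centered count against itself, which is controlled by the identity $1+\cdots+N=N(N+1)/2$. The proof needs no U-statistic theory, no second-order variance expansion, and no convergence rate for the design matrix. It also weakens the bandwidth condition $nh_f^2\to\infty$ to the necessary condition $nh_f\to\infty$.
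\end{abstract}

\section{Introduction}

A regression discontinuity (RD) design is usually checked in two ways. The density test looks for a jump in the density of the running variable \citep{mccrary}, and balance tests look for jumps in the conditional means of covariates \citep{lee}. \citet{fis}, hereafter FIS, combine these checks into one test with correct asymptotic size. Their main result, Theorem 3.1, states that the local polynomial estimators of all these jumps are jointly asymptotically normal, with the density coordinate independent of the others.\footnote{Statement numbers refer to the version of FIS titled \emph{A unified test for regression discontinuity designs}.}

However, the proof of this theorem is long, mainly because of the density estimator of \citet{cjm20}. That estimator regresses the empirical distribution function on the running variable, so every response depends on the whole sample. The current proof splits it into five terms and treats them with U-statistic methods and lemmas from earlier studies.

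In this study, we prove the theorem from two elementary lemmas. The first is the usual linearization of least squares, stated so that the true intercept may be random. The second replaces a sum over the observations by an integral. Together, they reduce every estimator to a kernel-weighted sum of independent variables. The only limit theorem we cite is the Lindeberg--Feller theorem. We keep the estimators, the sample-dependent bias terms, and the covariance matrix of FIS, apart from one misprinted factorial (Remark \ref{rem:factorial}).

This study belongs to the asymptotic theory of local polynomial estimators at a boundary. The marginal limits are given by \citet{cct} for conditional means and by \citet{cjm20} for the density. \citet{cjm24} extend the latter to general basis functions. Both density studies use a U-statistic projection and assume $nh^2\to\infty$, as do FIS. The equivalent kernel $L_f$ below appears in \citet{io}, who derive it from the lemmas of \citet{cjm20}. The joint limit is due to FIS, as is the explanation of independence: regression errors are uncorrelated with every function of the running variable.

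Our tools are classical. Local increments of the empirical process have long been used in kernel density estimation \citep{stute}. Writing the integral of an empirical process against itself in terms of its square is a device used by \citet{moore} for linear functions of order statistics. Our contribution is the proof that combines them, together with the wider bandwidth range that it yields.

Section \ref{sec:current} identifies two difficulties in the current proof and explains how each is removed. Section \ref{sec:result} states the theorem, and Section \ref{sec:conclusion} concludes. Appendix \ref{sec:formal} contains the complete proof.

\section{Current proof of joint normality}\label{sec:current}

Let $F$ and $\tilde F$ be the population and empirical distribution functions of the running variable $X_i$, and place the cutoff at zero. The density estimator is the slope in a local polynomial regression of $\tilde F(X_i)$ on $X_i$, run on one side of the cutoff with bandwidth $h$. The current proof takes $\tilde F(X_i)-F(X_i)$ as the regression error and studies the score, that is, the weighted sum of regressors times errors.

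\subsection{Difficulty 1: The variance of the score diverges}

This error is of order $n^{-1/2}$, but only fluctuations of order $(h/n)^{1/2}$ affect the slope. On the scale of the slope, the score therefore has variance of order $1/h$. FIS expand this variance to second order, with a different formula on each side of the cutoff, and check that the leading term cancels in the slope. Because the score diverges, they also need a convergence rate for the inverse design matrix.

The large part of the error is the single number $\tilde F(0)-F(0)$. It is common to all observations, so the intercept absorbs it exactly in every sample. Once we count it as part of the intercept, the error on the right of the cutoff is $M(X_i/h)/n$, where
\begin{equation}\label{eq:count}
N(u)=\sum_{i=1}^n 1\{0<X_i\le hu\},\qquad \Lambda(u)=E[N(u)],\qquad M=N-\Lambda .
\end{equation}
The score is then bounded in probability. No cancellation is left to verify, and consistency of the design matrix suffices.

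\subsection{Difficulty 2: The score is a double sum}

The score is a sum over observations of errors that are themselves sums. FIS separate its diagonal, renormalize the rest as a U-statistic, and apply the Hoeffding decomposition. The degenerate part and the design matrix each produce a remainder bounded by $O_p((nh^2)^{-1/2})$, which explains their condition $nh^2\to\infty$.

In terms of \eqref{eq:count}, each coordinate of our score is proportional to
\[
\int gM\,dN=\int gM\,d\Lambda+\int gM\,dM
\]
for a fixed weight function $g$. The first term is a sum of independent variables, of order $(nh)^{3/2}$. In the second, $M\,dM$ integrates exactly to $(M^2+N)/2$, which is only of order $nh$. This settles step functions $g$, and a first-moment bound extends the conclusion to all weights.

\section{Joint asymptotic normality}\label{sec:result}

Let $(X_i,Z_{1,i},\ldots,Z_{d,i})$, $i=1,\ldots,n$, be i.i.d., where $X_i$ has Lebesgue density $f$. Write $\mu_k(x)=E[Z_{k,i}|X_i=x]$ and $\sigma_{jk}(x)=\Cov(Z_{j,i},Z_{k,i}|X_i=x)$. A subscript $+$ or $-$ on a function denotes its right or left limit at zero. The targets are $\tau_k=\mu_{k+}-\mu_{k-}$ and $\tau_f=f_+-f_-$.

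Let $r_q(u)=(1,u,\ldots,u^q)'$, and let $e_0$ and $e_1$ select its first two coordinates. For responses $Y_1,\ldots,Y_n$ and a kernel $K$, the one-sided regression coefficients are
\[
\Pi_{\pm,q,h}[Y_i]=\argmin_{\beta\in\R^{q+1}}\sum_{i:\,\pm X_i>0}\{Y_i-r_q(X_i/h)'\beta\}^2K(X_i/h).
\]
The minimizer will be unique with probability tending to one, and its value otherwise is immaterial. Fix orders $l,p\ge1$ and nonrandom bandwidth sequences $h_1,\ldots,h_d,h_f$. The estimators and their bias terms are
\begin{align*}
\hat\mu_{k\pm}&=e_0'\Pi_{\pm,l,h_k}[Z_{k,i}], &
B_{k\pm}&=\frac{\mu_{k\pm}^{(l+1)}}{(l+1)!}\,e_0'\Pi_{\pm,l,h_k}[(X_i/h_k)^{l+1}],\\
\hat f_{\pm}&=e_1'\Pi_{\pm,p,h_f}[\tilde F(X_i)/h_f], &
B_{f\pm}&=\frac{f_{\pm}^{(p)}}{(p+1)!}\,e_1'\Pi_{\pm,p,h_f}[(X_i/h_f)^{p+1}].
\end{align*}
Set $\hat\tau_k=\hat\mu_{k+}-\hat\mu_{k-}$, $\hat\tau_f=\hat f_+-\hat f_-$, $B_k=B_{k+}-B_{k-}$, and $B_f=B_{f+}-B_{f-}$.

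\begin{assumption}\label{asp:1}
There is $\kappa_0>0$ such that, on $0<|x|<\kappa_0$:
\begin{enumerate}
\item[(a)] $f$ has $p+1$ continuous derivatives and a positive lower bound;
\item[(b)] each $\mu_k$ has $l+2$ continuous derivatives, and $E[Z_{k,i}^4|X_i=x]$ is bounded.
\end{enumerate}
The functions $f$ and $\mu_k$, these derivatives, and the $\sigma_{jk}$ have finite one-sided limits at zero.
\end{assumption}

\begin{assumption}\label{asp:2}
$K$ is even, bounded, and nonnegative. For some $\kappa>0$, it is continuous and positive on $(-\kappa,\kappa)$ and vanishes outside $[-\kappa,\kappa]$.
\end{assumption}

These are the conditions of FIS, who build the one-sided limits into their notation. We do not need their requirement that the conditional variances be continuous and bounded away from zero.

To describe the limit, let $g_q(u)=1\{u>0\}K(u)r_q(u)$ and $\Gamma_q=\int g_q(u)r_q(u)'du$. The matrix $\Gamma_q$ is positive definite because $K>0$ on $(0,\kappa)$. The equivalent kernels are
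\[
L(u)=e_0'\Gamma_l^{-1}g_l(u),\qquad
L_f(u)=1\{u>0\}\int_u^\infty e_1'\Gamma_p^{-1}g_p(v)\,dv .
\]
Let $A(c)=\sqrt c\int L(cu)L(u)\,du$ for $0<c<\infty$, and $A(0)=A(\infty)=0$. Dominated convergence and the relations $A(1/c)=A(c)=O(\sqrt c)$ show that $A$ is continuous on $[0,\infty]$. For an array $c=(c_{jk})$, define $V(c)$ as the block-diagonal matrix with blocks
\begin{equation}\label{eq:V}
V_Z=\left\{\Big(\frac{\sigma_{jk+}}{f_+}+\frac{\sigma_{jk-}}{f_-}\Big)A(c_{jk})\right\}_{j,k\le d},
\qquad V_f=(f_++f_-)\int L_f(u)^2du .
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{asp:1} and \ref{asp:2} hold. Suppose that $nh_k\to\infty$ and $nh_k^{2l+5}\to0$ for each $k$, and that $nh_f\to\infty$ and $nh_f^{2p+3}\to0$. If $h_j/h_k\to c_{jk}\in[0,\infty]$ for all $j,k\le d$, then
\[
T_n=\begin{bmatrix}
\sqrt{nh_1}\,(\hat\tau_1-\tau_1-h_1^{l+1}B_1)\\
\vdots\\
\sqrt{nh_d}\,(\hat\tau_d-\tau_d-h_d^{l+1}B_d)\\
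\sqrt{nh_f}\,(\hat\tau_f-\tau_f-h_f^{p}B_f)
\end{bmatrix}
\dto\mathcal N_{d+1}(0,V(c)).
\]
Without any condition on the ratios, $E[\exp(\mathrm{i}t'T_n)]-\exp(-t'V_nt/2)\to0$ for every $t\in\R^{d+1}$, where $V_n=V((h_j/h_k)_{j,k})$.
\end{theorem}

The matrix $V(c)$ is the matrix $V_{l,p}$ of FIS. In their notation, $A(c_{jk})$ equals $e_0'\Gamma_l^{-1}\Psi_{jk,l,l}\Gamma_l^{-1}e_0$, and Fubini's theorem gives their density variance through
\[
\int L_f(u)^2du=e_1'\Gamma_p^{-1}\Big\{\iint (u\wedge v)\,g_p(u)g_p(v)'\,du\,dv\Big\}\Gamma_p^{-1}e_1 .
\]
Their covariance formula is also defined through the limits of the bandwidth ratios. If a ratio oscillates, $T_n$ need not have a limit law, and the last sentence of the theorem applies.

\begin{remark}[The bias constant]\label{rem:factorial}
The statement in FIS prints $p!$ in the denominator of $B_{f\pm}$. The intended constant is $(p+1)!$, which appears in the proof of their Lemma A.1(b) and in Theorem 1 of \citet{cjm20}. The two versions are equivalent if $nh_f^{2p+1}\to0$, but the printed one can fail otherwise. For example, take $p=2$, $h_f=n^{-1/5}$, and the uniform kernel on $[-1,1]$. The least squares quadratic approximation of $u^3$ has linear coefficient $-3/5$ on both $[0,1]$ and $[-1,0]$, so $B_f\pto-(f''_+-f''_-)/10$. The printed version uses $3B_f$ in place of $B_f$, which leaves the limiting mean $(f''_+-f''_-)/5$.
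\end{remark}

\begin{remark}[The density bandwidth]
FIS assume $nh_f^2\to\infty$, which implies our condition $nh_f\to\infty$. The latter cannot be weakened. If $nh_f$ is bounded along a subsequence, then along it the window is empty with probability bounded away from zero, and the estimator is undefined on that event.
\end{remark}

\begin{remark}[Raising the polynomial orders]
The tests of FIS use orders $l+1$ and $p+1$ with no explicit bias term, assuming one more derivative (their Theorem A.1). This version follows from Theorem \ref{thm:main} at those orders. Indeed, $B_k$ and $B_f$ are $O_p(1)$ by \eqref{eq:lln} below, so the scaled bias terms are $O_p((nh_k^{2l+5})^{1/2})$ and $O_p((nh_f^{2p+3})^{1/2})$. Both vanish under the original rate conditions.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The joint normality behind the unified RD test has an elementary proof. Once the empirical distribution function is measured from its value at the cutoff, the density estimator has the same least squares expansion as the balance estimators. A single covariance calculation then gives all variances, the covariances across bandwidths, and the independence of the two kinds of statistics.

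We have not studied the standard error estimators. Using the feasible tests when $nh_f^2$ stays bounded would also require their consistency in that range, which we leave for future work.

\appendix
\section{Formal results}\label{sec:formal}

\subsection{Setup and notation}

The rate conditions force every bandwidth to zero. The lemmas concern the right side of the cutoff and a generic bandwidth with $h\to0$ and $nh\to\infty$. Write $U_i=X_i/h$, $\Pi=\Pi_{+,q,h}$, and $\eps_{k,i}=Z_{k,i}-\mu_k(X_i)$. The letter $C$ denotes constants that do not depend on $n$. We take $n$ so large that the functions in Assumption \ref{asp:1} are bounded on $0<|x|\le\kappa h$. We discard the null event that some $X_i$ is zero or two of them coincide.

The count $N(u)$ in \eqref{eq:count} is binomial. Hence, for $0<u\le\kappa$,
\begin{equation}\label{eq:binomial}
d\Lambda(u)=nh\,f(hu)\,du,\qquad E[M(u)^2]\le\Lambda(u)\le Cnh .
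\end{equation}

We use the following case of the Lindeberg--Feller theorem \citep[Proposition 2.27]{vdv}. For each $n$, let $\xi_1,\ldots,\xi_n$ be i.i.d.\ vectors of fixed dimension, with a law that may depend on $n$. If $\Var(\xi_1)\to V$ and $E|\xi_1|^4=o(n)$, then $n^{-1/2}\sum_i(\xi_i-E\xi_i)\dto\mathcal N(0,V)$. The matrix $V$ may be singular.

\subsection{Preliminary lemmas}

The first lemma applies to all $d+1$ regressions.

\begin{lemma}\label{lem:ls}
Suppose that, whenever $0<U_i\le\kappa$,
\[
Y_i=r_q(U_i)'\beta+b\,U_i^{q+1}+\delta_i+v_i ,
\]
where $\beta$ and $b$ may be random and depend on $n$, and $\sqrt{nh}\max_i|\delta_i|\pto0$. If $S=(nh)^{-1/2}\sum_i g_q(U_i)v_i$ is $O_p(1)$, then
\[
\sqrt{nh}\,\big(\Pi[Y_i]-\beta-b\,\Pi[U_i^{q+1}]\big)=(f_+\Gamma_q)^{-1}S+o_p(1).
\]
\end{lemma}

The second lemma evaluates $S$ for the density regression.

\begin{lemma}\label{lem:count}
For every bounded measurable function $g$ that vanishes outside $(0,\kappa]$,
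\[
\frac{1}{(nh)^{3/2}}\int gM\,dN=\frac{f_+}{\sqrt{nh}}\int g(u)M(u)\,du+o_p(1)=O_p(1).
\]
\end{lemma}

\subsection{Proof of the results}

\begin{proof}[Proof of Lemma \ref{lem:ls}]
For bounded measurable $\phi$ vanishing outside $(0,\kappa]$,
\begin{equation}\label{eq:lln}
\frac1{nh}\sum_i\phi(U_i)\pto f_+\int\phi(u)\,du ,
\end{equation}
because the left side has mean $\int\phi(u)f(hu)du$ and variance at most $C/(nh)$. Thus $\hat\Gamma=(nh)^{-1}\sum_ig_q(U_i)r_q(U_i)'\pto f_+\Gamma_q$. When $\hat\Gamma$ is invertible, the normal equations give $\Pi[Y_i]=\hat\Gamma^{-1}(nh)^{-1}\sum_ig_q(U_i)Y_i$, so
\[
\sqrt{nh}\,\big(\Pi[Y_i]-\beta-b\,\Pi[U_i^{q+1}]\big)
=\hat\Gamma^{-1}\Big\{S+\frac1{nh}\sum_ig_q(U_i)\sqrt{nh}\,\delta_i\Big\}.
\]
The second term in braces is $o_p(1)$ by \eqref{eq:lln} with $\phi=|g_q|$. Since $S=O_p(1)$, we may replace $\hat\Gamma$ by its limit.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:count}]
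Write $\int gM\,dN=\int gM\,d\Lambda+Q(g)$, where $Q(g)=\int gM\,dM$. By \eqref{eq:binomial}, $E|M(u)|\le C\sqrt{nh}$. Also, $f(hu)\to f_+$ uniformly on $(0,\kappa]$. Therefore
\[
\frac{1}{(nh)^{3/2}}\int gM\,d\Lambda=\frac{f_+}{\sqrt{nh}}\int g(u)M(u)\,du+o_p(1)=O_p(1),
\]
and it remains to show that $E|Q(g)|=o((nh)^{3/2})$.

First let $g=1_{(0,t]}$ with $t\le\kappa$. Over $(0,t]$, we have $\int N\,dN=1+\cdots+N(t)$. As $\Lambda$ is continuous, $\int N\,d\Lambda+\int\Lambda\,dN=N(t)\Lambda(t)$. Hence
\[
Q(1_{(0,t]})=\frac{N(t)\{N(t)+1\}}2-N(t)\Lambda(t)+\frac{\Lambda(t)^2}2=\frac{M(t)^2+N(t)}2 .
\]
By \eqref{eq:binomial} and linearity, $E|Q(s)|=O(nh)$ for every step function $s$, meaning a finite linear combination of such indicators.

Now let $g$ be arbitrary. Given $U_i=u\in(0,\kappa]$, the variable $M(U_i)$ is the centered count of the other $n-1$ observations plus a number in $[0,1]$. Thus $E[\,|M(U_i)|\mid U_i=u]\le\sqrt{\Lambda(u)}+1\le C\sqrt{nh}$, and
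\[
E|Q(g)|\le E\int|gM|\,(dN+d\Lambda)\le C\sqrt{nh}\int|g|\,d\Lambda\le C(nh)^{3/2}\int|g(u)|\,du ,
\]
with $C$ independent of $g$. Applying this bound to $g-s$ gives
\[
\limsup_{n\to\infty}\,(nh)^{-3/2}E|Q(g)|\le C\int|g(u)-s(u)|\,du
\]
for every step function $s$. Step functions are dense in $L^1(0,\kappa]$, so the left side is zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: Conditional means.} Take $h=h_k$, $q=l$, $Y_i=Z_{k,i}$, and $v_i=\eps_{k,i}$. Taylor's theorem for $\mu_k$ gives the decomposition in Lemma \ref{lem:ls}, with
\[
e_0'\beta=\mu_{k+},\qquad b=\frac{h^{l+1}\mu_{k+}^{(l+1)}}{(l+1)!},\qquad|\delta_i|\le Ch^{l+2}=o((nh)^{-1/2}).
\]
The terms of $S$ are independent and centered, so $E|S|^2=h^{-1}E[|g_l(U_1)|^2\sigma_{kk}(X_1)]\le C$. The lemma yields
\begin{equation}\label{eq:mean}
\sqrt{nh_k}\,(\hat\mu_{k+}-\mu_{k+}-h_k^{l+1}B_{k+})=\frac1{\sqrt{nh_k}}\sum_iL(X_i/h_k)\frac{\eps_{k,i}}{f_+}+o_p(1).
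\end{equation}

\emph{Step 2: Density.} Take $h=h_f$, $q=p$, and $Y_i=\tilde F(X_i)/h$. For $U_i>0$,
\[
Y_i=\frac{\tilde F(0)}h+\frac{F(hU_i)-F(0)}h+\frac{M(U_i)}{nh}.
\]
Take the first term as the intercept $e_0'\beta$ and the last as $v_i$. Taylor's theorem for the middle term gives the decomposition in Lemma \ref{lem:ls}, with
\[
e_1'\beta=f_+,\qquad b=\frac{h^{p}f_+^{(p)}}{(p+1)!},\qquad|\delta_i|\le Ch^{p+1}=o((nh)^{-1/2}).
\]
Here $S=(nh)^{-3/2}\int g_pM\,dN$, and Lemma \ref{lem:count} applies to each coordinate. By the definition of $L_f$, we have $\int e_1'\Gamma_p^{-1}g_p(u)N(u)\,du=\sum_iL_f(U_i)$. The two lemmas therefore yield
\begin{equation}\label{eq:density}
\begin{split}
&\sqrt{nh_f}\,(\hat f_+-f_+-h_f^{p}B_{f+})\\
&\qquad=\frac1{\sqrt{nh_f}}\sum_i\{L_f(X_i/h_f)-E[L_f(X_i/h_f)]\}+o_p(1).
\end{split}
\end{equation}

\emph{Step 3: Reflection.} Mark with a star the quantities built from $X_i^*=-X_i$, which also satisfies Assumption \ref{asp:1}. As $K$ is even, $e_m'\Pi^*_{+,q,h}=(-1)^me_m'\Pi_{-,q,h}$ for $m=0,1$. Moreover, $\tilde F^*(X_i^*)=1+n^{-1}-\tilde F(X_i)$, and
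\[
\mu_{k+}^{*(l+1)}(X_i^*)^{l+1}=\mu_{k-}^{(l+1)}X_i^{l+1},\qquad
f_+^{*(p)}(X_i^*)^{p+1}=-f_-^{(p)}X_i^{p+1}.
\]
A constant response has slope zero. Hence the starred right-side estimators and bias terms equal the original left-side ones. Subtracting the starred versions of \eqref{eq:mean} and \eqref{eq:density} from the unstarred ones gives
\[
T_n=\frac1{\sqrt n}\sum_i(\xi_i-E\xi_i)+o_p(1),\qquad
\xi_{a,i}=\frac{L_a(|X_i|/h_a)}{\sqrt{h_a}}\,\eta_{a,i}.
\]
Here $a$ ranges over $\{1,\ldots,d,f\}$, and $L_k=L$. On the event $\pm X_i>0$, we set $\eta_{k,i}=\pm\eps_{k,i}/f_\pm$ and $\eta_{f,i}=\pm1$.

\emph{Step 4: Central limit theorem.} Each $L_a$ is bounded and vanishes outside $(0,\kappa]$, and $E[\eta_{a,i}^4|X_i=x]$ is bounded near zero. Hence $E|\xi_{a,i}|\le C\sqrt{h_a}\to0$ and $E|\xi_{a,i}|^4\le C/h_a=o(n)$. With $w_{ab}(x)=E[\eta_{a,i}\eta_{b,i}|X_i=x]f(x)$,
\[
E[\xi_{a,i}\xi_{b,i}]=\int_0^\infty\frac{L_a(x/h_a)L_b(x/h_b)}{\sqrt{h_ah_b}}\,\{w_{ab}(x)+w_{ab}(-x)\}\,dx .
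\]
The fraction vanishes for $x>\kappa h_a$, and its $L^1$ norm is at most $\|L_a\|_2\|L_b\|_2$ by the Cauchy--Schwarz inequality. So we may replace the term in braces by its limit as $x\downarrow0$, with error $o(1)$. There are three cases.
\begin{itemize}
\item For $(a,b)=(j,k)$, the limit is $\sigma_{jk+}/f_++\sigma_{jk-}/f_-$, and the fraction integrates to $A(h_j/h_k)\to A(c_{jk})$.
\item For $(a,b)=(f,f)$, the limit is $f_++f_-$, and the fraction integrates to $\int L_f^2$.
\item For $(a,b)=(k,f)$, the term in braces is zero because $E[\eps_{k,i}|X_i]=0$.
\end{itemize}
Thus $\Var(\xi_i)\to V(c)$, and the Lindeberg--Feller theorem gives the first assertion.

Finally, every subsequence has a further subsequence on which all ratios $h_j/h_k$ converge in $[0,\infty]$. Along it, the first assertion holds, and $V_n\to V(c)$ by continuity of $A$. This proves the second assertion.
\end{proof}

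\end{document}
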